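# Multilayer Correlation Clustering with Size Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilayer Correlation Clustering asks for one clustering of $n$ elements whose disagreements on $L$ layers have a small $\ell_p$-norm. We study it under constraints on the cluster sizes. The basic case is Minimum Bisection with $L$ weight functions, which has an $O(L\log n)$-approximation. Our main result is that the factor $L$ cannot be made subpolynomial: under the Exponential Time Hypothesis, there is no polynomial-time $n^{o(1)}$-approximation for the worst-layer objective, even when $L\le n$. The reduction is elementary and does not use the PCP theorem. We also rule out polylogarithmic ratios when cluster sizes are only bounded from above. In contrast, if the size constraints have slack $\eta$, a ratio of $\mathrm{polylog}(nL)/\eta$ is achievable in quasi-polynomial time. For bisection, we show that an almost polynomial dependence on $1/\eta$ is necessary.

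## 1 INTRODUCTION

Objects to be clustered often come with several kinds of similarity information. *Correlation Clustering* (Bansal et al., 2004) models a single kind: pairs carry weighted '+' and '−' labels, and the goal is to minimize the weight of the violated labels. Miyauchi et al. (2026) introduced *Multilayer Correlation Clustering*, in which one clustering is evaluated on $L$ such inputs, called layers. They gave an $O(L\log n)$-approximation. They asked how much harder the multilayer problem is than the single-layer one, and how far the factor $L$ can be reduced.

We address these questions when cluster sizes are constrained. The central problem of this type is Minimum Bisection, for which Räcke (2008) gave an $O(\log n)$-approximation. Applying it to the sum of the layers again yields $O(L\log n)$. To our knowledge, no better ratio was known, and the known lower bounds were at most polylogarithmic.

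### 1.1 Our Contribution

We first prove that layers change the approximability of Minimum Bisection drastically. Under the Exponential Time Hypothesis (ETH), **the multilayer problem has no polynomial-time $n^{o(1)}$-approximation** (Theorem 1). In particular, $O(L\log n)$ cannot be improved to $L^{o(1)}\mathrm{polylog}\,n$. This holds for $p=\infty$ and for every $p\ge56$. It also holds on a single weighted graph if the objective is the largest cut weight at a vertex (Corollary 1).

We then allow any number of clusters and bound their sizes from above. For this problem we rule out the ratio $2^{\log^{1/3-\gamma}n}$ (Theorem 2).

Finally, we show that the hardness comes from the precision of the size constraints. With slack $\eta$, both problems admit a ratio of $\mathrm{polylog}(nL)/\eta$ for $p=\infty$ in quasi-polynomial time (Theorem 3). For bisection, Theorem 1 shows that $1/\eta$ cannot be replaced by $2^{\log^{1-\gamma}(1/\eta)}$.

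The main text gives the constructions and proof ideas. Complete proofs are in the Appendix.

## 2 RELATED WORK

**Size constraints on a single layer.** Feige and Krauthgamer (2002) gave the first polylogarithmic approximation for Minimum Bisection. Constant ratios are excluded under the Small-Set Expansion Hypothesis (Raghavendra et al., 2012). Puleo and Milenkovic (2015) introduced cluster-size bounds into Correlation Clustering. The closest analogue of our lower bound is for hypergraph bisection, which inherits strong hardness from Densest $k$-Subgraph (Räcke et al., 2018). Our layers are ordinary graphs, in fact stars.

**Cuts with several objectives.** Schloegel et al. (1999) developed heuristics for multi-objective graph partitioning. Kasperski and Zieliński (2009) proved $\log^{1-\gamma}L$-hardness for min-max $s$–$t$ cut. Charikar et al. (2017) studied vertex-local objectives on weighted graphs. Li et al. (2024) obtained a polylogarithmic ratio for min-max shortest path in quasi-polynomial time.

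**Techniques.** Our reduction uses low-degree encodings from the PCP literature. Identifying a polynomial in a short list by its value at one point is an idea of Arora and Sudan (2003) and Sudan et al. (2001). Algebraic encodings of $k$-variable problems were used for parameterized inapproximability by Lin (2021) and Karthik and Khot (2022). Our algorithm uses exponential shifts (Miller et al., 2013, 2015) and the round-or-cut method (Carr et al., 2000). It also uses recursive conditioning with an exponential-moment analysis, as in Li et al. (2024).

## 3 PROBLEM FORMULATION

Let $V$ be a set of $n$ elements and $E$ the set of its unordered pairs. Each layer $\ell\in[L]$ has nonnegative integer weights $w^+_\ell$ and $w^-_\ell$ on $E$. For a clustering $\mathcal C$, let $\mathsf{Disagree}_\ell(\mathcal C)$ be the $w^+_\ell$-weight of the separated pairs plus the $w^-_\ell$-weight of the other pairs. The *cost* of $\mathcal C$ is the $\ell_p$-norm of $(\mathsf{Disagree}_\ell(\mathcal C))_{\ell\in[L]}$.

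**Problem 1 (Multilayer Bisection).** Given an instance with $n$ even and no '−' labels, find a minimum-cost clustering into two clusters of size $n/2$.

**Problem 2 (Multilayer Correlation Clustering with Bounded Sizes).** Given an instance and an integer $U\ge1$, find a minimum-cost clustering whose clusters have size at most $U$.

A solution with *slack* $\eta$ has two clusters of sizes within $\eta n$ of $n/2$ in Problem 1, and clusters of size at most $(1+\eta)U$ in Problem 2. Its cost is always compared with the optimum without slack. We write $\log$ for the binary logarithm and $\mathrm{QP}$ for deterministic quasi-polynomial time.

With one layer, both problems are $O(\log n)$-approximable. For Problem 2, handle the '+' labels and the size bound by dynamic programming on Räcke's trees. Then take the common refinement with an $O(\log n)$-approximate unconstrained clustering (Demaine et al., 2006).

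## 4 HARDNESS OF PROBLEMS 1 AND 2

### 4.1 The Proposed Reduction

We start from a binary constraint satisfaction instance $\Phi$ with variables $1,\dots,k$, alphabet $\Sigma$, and $K$ constraints. Each constraint $e$ has two distinct variables $u,v$ and a relation $C_e\subseteq\Sigma^2$. We may assume that every $C_e$ is nonempty.

Choose integers $d\ge2$ and $m$ with $\binom md\ge k$, a field $\mathbb F\supseteq\Sigma$ of size $q>d$, and a padding factor $b\ge1$.

**Lines, planes, and patches.** Give each variable $u$ its own vector $z_u\in\{0,1\}^m\subseteq\mathbb F^m$ with exactly $d$ ones. Any two of these vectors are linearly independent. A *$u$-line* is a coset of $\mathbb Fz_u$. For a constraint $e$ on $u,v$, an *$e$-plane* is a coset of $\mathbb Fz_u+\mathbb Fz_v$. Counting planes separately for each constraint, there are $M=Kq^{m-2}$ planes.

A function on a line or plane is *low-degree* if it is a polynomial of total degree at most $d$ in affine coordinates. By the Schwartz–Zippel lemma, two distinct low-degree functions agree on at most a $d/q$ fraction of the points.

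If the domain of a low-degree function $g$ contains a $u$-line, let $g[u]$ be the coefficient of $y^d$ in $y\mapsto g(x+yz_u)$. It does not depend on the base point $x$, because translations preserve the degree-$d$ homogeneous part.

A *patch* is a triple $(e,\Pi,g)$, where $\Pi$ is an $e$-plane and $g$ is a low-degree function on $\Pi$ with $(g[u],g[v])\in C_e$. We often denote it by $g$. Let $\mathcal G$ be the set of patches. Each plane carries at least one and at most $R=q^{2d^2}$ patches.

**Nodes.** Set
$$W=q^{m+1}+1,\qquad Z=W|\mathcal G|+q^{m+1},\qquad \tau=WM+q^m\le Z .$$
We create the following nodes.

| Node | Size |
|---|---|
| a *value node* $(x,a)$ for each $x\in\mathbb F^m$, $a\in\mathbb F$ | $1$ |
| a node for each patch | $W$ |
| $s$ | $2Z+1-\tau$ |
| $t$ | $Z+1+\tau$ |

The total size is $n_1=4Z+2\le Kq^{O(m+d^2)}$. A node of size $j$ consists of $bj$ elements, one of which is its representative. Thus $n=bn_1$. An edge between nodes joins their representatives.

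**Layers.** Let $L_0=|\mathcal G|+q^m$. Every layer is a star of '+' labels.

- The *patch layer* of $(e,\Pi,g)$ joins this patch to $(x,g(x))$ for each $x\in\Pi$, with weight $1$.
- The *point layer* of $x\in\mathbb F^m$ joins $t$ to $(x,a)$ for each $a\in\mathbb F$, with weight $q$.
- The *tie layer* of a node joins its representative to its other elements, with weight $q^2L_0$.

We have $L\le n$, and the weights and the construction time are polynomial in $n$.

### 4.2 Analysis of the Reduction

The analysis rests on the following lemma.

**Lemma 1.** *Suppose that $K\le k^2$, that $q\ge(4dk)^6$ is a power of $8$, and that $14d^2\le p\le\infty$.*

*(a) If $\Phi$ is satisfiable, some bisection has cost at most $dqL_0^{1/p}$.*

*(b) Otherwise, every solution with slack $\eta<1/n_1$ has cost greater than $q^{4/3}L_0^{1/p}$.*

Call a node *selected* if it is outside the cluster of $t$. Although cuts are symmetric, a patch layer acts as a one-way implication. A selected patch needs almost all of its values to be selected. An unselected patch is cheap, because distinct polynomials rarely agree.

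Exact balance forces exactly $M$ patches and $q^m$ values to be selected. Counting then gives one value shared by patches of *all* constraints. This value identifies a single polynomial on each line through its point, and the leading coefficients satisfy $\Phi$.

The two bounds in Lemma 1 differ by a factor of at least $q^{1/6}$, which gives our main theorem.

**Theorem 1.** *The following hold for Problem 1, even when $L\le n$ and every layer is a star.*

*(i) Assume ETH. For all $p\in[56,\infty]$, $\beta>0$, and $C\ge1$, there is $\epsilon>0$ such that no $O(n^C)$-time algorithm achieves ratio $n^\epsilon$, even with slack $n^{-\beta}$. Hence there is no polynomial-time $n^{o(1)}$-approximation.*

*(ii) Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. Let $p=\infty$, $\beta\in(0,1]$, and $\gamma\in(0,1)$. No quasi-polynomial-time algorithm with slack $\eta=2^{-\log^\beta n}$ achieves ratio $2^{\log^{1-\gamma}(1/\eta)}$.*

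Because the layers are stars, they can be placed in one graph.

**Corollary 1.** *Assume ETH. There is no polynomial-time $n^{o(1)}$-approximation for finding a bisection of a weighted graph that minimizes the maximum cut weight incident to a vertex.*

An upper bound on cluster sizes only forces *many* patches to be selected. Starting from an instance $\Phi$ that already has a gap compensates for this.

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. For $p=\infty$ and every $\gamma\in(0,1/3)$, no quasi-polynomial-time algorithm approximates Problem 2 within $2^{\log^{1/3-\gamma}n}$, even without '−' labels.*

## 5 ALGORITHM WITH SLACK

In this section $p=\infty$. We assume that $n$ exceeds a suitable constant, since smaller instances can be solved by enumeration.

### 5.1 The Proposed Algorithm

Fix $Q\ge c_0\ln^3n$ and set
$$T=2+\lceil10\ln n/\ln Q\rceil,\qquad \Xi=10T\ln n,\qquad \kappa=\lceil25\ln n\rceil .$$
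The constant $c_0$ is chosen so that $Q\ge T(\Xi+1)$.

**The relaxation.** Given a budget $\Delta\ge0$, the Sherali–Adams program (SA) asks for distributions $\mu$ of colorings $\sigma:X\to\{0,1\}$, one for each $X\subseteq V$ with $|X|\le2T+3$. Their marginals must be consistent. For every layer and every event $\mathcal E$ on at most $2T$ elements, we require
$$\sum_{\{x,y\}\in E}w^+_\ell(x,y)\,\mu\big(\mathcal E\wedge\sigma(x)\ne\sigma(y)\big)\le\Delta\,\mu(\mathcal E).$$
Events that fix a coloring suffice, so the program has $Ln^{O(T)}$ constraints.

A *measure* is a nonnegative multiple $\nu$ of the restriction of $\mu$ to such an event. Write $|\nu|$ for its total mass and $D_\nu(x,y)=\nu(\sigma(x)\ne\sigma(y))$. Then $D_\nu$ is a pseudometric, and
$$\sum_{e\in E}w^+_\ell(e)D_\nu(e)\le\Delta|\nu|.\tag{1}$$

**Separating two sets.** A *task* consists of a set $H\subseteq E$, sets $A,B\subseteq V$, a measure $\nu$, and measures $(\nu_a)_{a\in A}$. They must satisfy
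$$D_{\nu_a}\le D_\nu\quad\text{and}\quad D_{\nu_a}(a,x)\ge1\qquad(a\in A,\ x\in B).\tag{2}$$
The goal is to cut all $A$–$B$ paths in $H$. Given sets $A,B$ at $D_\mu$-distance at least $\delta\in(0,1]$, the root task has $H=E$ and $\nu=\nu_a=\mu/\delta$. We start with $F=\emptyset$ and process tasks as follows.

> **Algorithm 1: Processing a task**
>
> 1. Move every $e\in H$ with $D_\nu(e)\ge1/(TQ)$ to $F$. Stop if $A=\emptyset$.
> 2. Independently draw $\theta$ uniformly from $[0,Q-\Xi-1]$ and, for each $a\in A$, an exponential $\xi_a$ of mean $T$. Put $\rho_a=\theta+\xi_a$, $\ h_a(x)=QD_{\nu_a}(a,x)-\rho_a$, and $h=\min_ah_a$.
> 3. Let $H_a$ contain the remaining pairs of $H$ that can be written as $\{x,y\}$ with $h_a(x)<1$ and $h(y)>0$.
> 4. If some $\xi_a>\Xi$, or some pair lies in more than $\kappa$ sets $H_a$, report failure and create no children.
> 5. Otherwise, for each $a$ with $H_a\neq\emptyset$, create a child with $H'=H_a$, $A'=\{h_a\ge1\}$, $B'=\{h_a\le0\}$, and $\nu'=Q\nu_a$. For $a'\in A'$, let $\nu'_{a'}$ be the restriction of $\nu'$ to $\sigma(a)\ne\sigma(a')$, scaled to mass $\rho_a+1$.

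Tasks at depth $T$ are not processed, and the run fails if one is created.

### 5.2 Analysis of Algorithm 1

Each step stretches lengths by at most $Q$ and passes a pair to about $1/Q$ children in expectation. Hence the expected fractional cost barely grows. The restriction in Step 5 keeps the mass of every task small. By (1), no single task can then affect a layer much, which yields concentration on all layers.

**Lemma 2.** *With probability $1-O(n^{-5})$, the set $F$ meets every $A$–$B$ path and satisfies $w^+_\ell(F)=O(Q^4\log^4n\cdot\log(nL)\,\Delta/\delta)$ for all $\ell$.*

Applying the lemma $O(\log n)$ times breaks $V$ into pieces of diameter at most $\eta/4$, from which we assemble a solution.

**Theorem 3.** *Let $p=\infty$, $\eta\in(0,1/2)$, and $c_0\ln^3n\le Q\le n$. Problems 1 and 2 have randomized $O(Q^6\log(nL)/\eta)$-approximation algorithms with slack $\eta$. Their expected running time is $n^{O(\log n/\log Q)}$ times a polynomial in the input size.*

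The smallest $Q$ gives the ratio $\mathrm{polylog}(nL)/\eta$. For fixed $\epsilon\in(0,1)$, the choice $Q=n^{\epsilon/6}$ gives $O(n^\epsilon\log(nL)/\eta)$ in polynomial time.

## 6 CONCLUSIONS

Under exact size constraints, layers turn logarithmically approximable clustering problems into much harder ones. Constant slack restores a polylogarithmic ratio in quasi-polynomial time.

Our lower bounds need the size constraints and say nothing about the unconstrained problem. The exponent $\epsilon$ in Theorem 1(i) depends on the running time, so we do not exclude an $n^\epsilon$-approximation for each fixed $\epsilon$. It would be interesting to prove hardness for a fixed power of $n$, and to treat $1<p<56$.

## A OMITTED CONTENTS IN SECTION 4

### A.1 Popular Functions

Consider a clustering that splits no node. Let $\Lambda(x)=\{a:(x,a)\text{ is selected}\}$, and let $\alpha$ be a positive integer with $8\alpha d\le q$. Call a layer *light* if its disagreement is at most $\alpha q$, and *heavy* otherwise. The construction gives two facts.

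- **(P1)** If the point layer of $x$ is light, then $|\Lambda(x)|\le\alpha$.
- **(P2)** If a selected patch $g$ has a light patch layer, then $g(x)\notin\Lambda(x)$ on at most an $\alpha/q$ fraction of its plane.

A low-degree function $g$ on a line or plane is *popular* if $g(x)\in\Lambda(x)$ for at least half of the points. A patch as in (P2) is popular on its plane. By Markov's inequality, in each of its two directions it is also popular on all but a $2\alpha/q$ fraction of the lines.

**Lemma 3.** *If $|\Lambda(x)|\le\alpha$ throughout a line or plane $\Pi$, then fewer than $4\alpha$ functions are popular on $\Pi$.*

*Proof.* Suppose there are $4\alpha$ of them. The graph of each contains at least $|\Pi|/2$ selected value nodes, and two graphs share at most $d|\Pi|/q$ nodes. So the number of selected value nodes over $\Pi$ is at least
$$2\alpha|\Pi|-\binom{4\alpha}2\frac{d|\Pi|}q>\alpha|\Pi|,$$
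a contradiction. ∎

### A.2 Proof of Lemma 1

**(a)** Let $\phi$ satisfy $\Phi$, and define
$$P(X)=\sum_{u=1}^k\phi(u)\prod_{i:(z_u)_i=1}X_i .$$
The supports of the $z_u$ are distinct and have equal size, so $P(z_u)=\phi(u)$. Since $P$ is homogeneous of degree $d$, the coefficient of $y^d$ in $P(x+yz_u)$ is $\phi(u)$. Therefore the restriction of $P$ to each plane is a patch.

Form one cluster from $s$, these $M$ patches, and the $q^m$ nodes $(x,P(x))$. Its node sizes sum to $2Z+1=n_1/2$. No tie layer is cut, and each point layer has disagreement $q$. The layer of a selected patch has disagreement $0$. Any other patch agrees with $P$ on at most $dq$ points, so its layer has disagreement at most $dq$. The cost is thus at most $dqL_0^{1/p}$.

**(b)** Suppose that a solution with slack $\eta<1/n_1$ has cost at most $q^{4/3}L_0^{1/p}$. We show that $\Phi$ is satisfiable. Put $\alpha=q^{2/3}$, which is an integer. As $q^{1/3}\ge16d^2k^2$, we have
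$$8\alpha d\le q,\qquad 2K\le q,\qquad 15\alpha dK<q.\tag{3}$$

*Step 1: Exact counts.* Cutting a tie layer is too expensive, so no node is split. Both cluster sizes and $n/2$ are multiples of $b$, and $\eta n<b$. Hence the solution is an exact bisection.

The sizes of $s$ and $t$ sum to more than $n_1/2$, so $s$ is selected. The selected patches and value nodes therefore have total size $\tau=WM+q^m$. There are fewer than $W$ value nodes in all. It follows that exactly $M$ patches and exactly $q^m$ value nodes are selected.

*Step 2: Most selected patches are good.* Call a selected patch *good* if its patch layer and the point layers of all points of its plane are light. If $p=\infty$, every selected patch is good.

If $p<\infty$, at most $L_0q^{-p/3}$ layers are heavy, and each of them spoils at most $KR$ patches. We have $L_0\le2MR$ and $p/3\ge4d^2+2$. So the number of spoiled patches is at most
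$$2KR^2q^{-p/3}M\le q^{1+4d^2-p/3}M\le M/q .$$
In both cases at least $(1-1/q)M$ patches are good.

*Step 3: Most incidences are clean.* Say that a function is *isolated at $x$* on a line or plane if it is popular there and no other popular function there has the same value at $x$.

Let $g$ be a good patch for a constraint on $u,v$, and let $x$ lie in its plane. Call $(g,x)$ *clean* if all of the following hold:

1. $g(x)\in\Lambda(x)$;
2. $g$ is isolated at $x$ on its plane;
3. the restrictions of $g$ to the $u$-line and the $v$-line through $x$ are isolated at $x$.

Fix $g$. By (P2), condition 1 fails on at most an $\alpha/q$ fraction of the points. By (P1) and Lemma 3, condition 2 fails on at most a $4\alpha d/q$ fraction.

In each direction, the lines on which $g$ is not popular cover at most a $2\alpha/q$ fraction of the plane. On every other line, isolation fails on at most a $4\alpha d/q$ fraction, again by Lemma 3.

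In total, $(g,x)$ is clean for all but a $(5+12d)\alpha/q$ fraction of the points. Using $d\ge2$ and (3), the number of clean pairs is at least
$$\Big(1-\frac1q\Big)Mq^2\Big(1-\frac{(5+12d)\alpha}q\Big)\ge Kq^m\Big(1-\frac{15\alpha d}q\Big)>(K-1)q^m .$$

*Step 4: Decoding.* Charge each clean pair $(g,x)$ to the selected value node $(x,g(x))$. By condition 2, a node receives at most one charge per constraint. Exactly $q^m$ value nodes are selected, so some node $(x,a)$ receives $K$ charges. Thus every constraint $e$ has a patch $g_e$ such that $(g_e,x)$ is clean and $g_e(x)=a$.

Suppose that $e$ and $e'$ share a variable $u$. On the $u$-line through $x$, both $g_e$ and $g_{e'}$ are isolated at $x$ and take the value $a$ there. They therefore coincide on this line, so $g_e[u]=g_{e'}[u]$.

Hence $\phi(u)=g_e[u]$ is well defined for every constrained variable. By the definition of a patch, $\phi$ satisfies every constraint. ∎

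### A.3 Proof of Theorem 1

Since $d\le q^{1/6}/4$, Lemma 1 shows that a $q^{1/6}$-approximation with slack below $1/n_1$ decides whether $\Phi$ is satisfiable.

**(i)** Under ETH, there is $\delta_0>0$ such that 3-Coloring on $N$ vertices cannot be solved in time $O(2^{\delta_0N})$ (Impagliazzo et al., 2001).

Fix a constant $k$ and split the vertices into $k$ groups of size at most $\lceil N/k\rceil$. The variables of $\Phi$ are the groups, and their values are 3-colorings of the groups. For each pair of groups, a constraint requires a proper coloring of their union.

Take $d=2$ and $m=\lceil\sqrt{2k}\rceil+1$. Let $q$ be the least power of $8$ that is at least $3^{\lceil N/k\rceil}$. For large $N$, Lemma 1 applies to every $p\ge56$, and $\log q\le2N/k$.

Take $b=n_1^{\lceil1/\beta\rceil}$, so that $n^{-\beta}<1/n_1$. For a constant $c$ depending only on $\beta$,
$$n\le q^{c\sqrt k}\le2^{2cN/\sqrt k}.$$
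The reduction and an $O(n^C)$-time algorithm together take time $O(n^{C'})$, where $C'$ is independent of $k$. Choose $k$ so that $2cC'/\sqrt k<\delta_0$, and set $\epsilon=1/(6c\sqrt k)$. Then $n^\epsilon\le q^{1/6}$, so achieving ratio $n^\epsilon$ would contradict ETH.

**(ii)** Let $\Phi$ be 3-Coloring on a $k$-vertex graph, with one constraint per edge. Fix an integer $c\ge2$ with $c>(c+2)(1-\gamma)$. Take $d=\lceil\log k\rceil$, $m=2d$, and $q=8^{d^c}$. For large $k$, Lemma 1 applies, and $\log n_1=O(d^{c+2})$.

Let $b$ be the least integer for which $\eta=2^{-\log^\beta n}<1/n_1$. Then $n$ is quasi-polynomial in $k$, and $\log(1/\eta)=O(d^{c+2})$. For large $k$,
$$q^{1/6}=2^{d^c/2}\ge2^{\log^{1-\gamma}(1/\eta)}.$$
An algorithm as in the statement would therefore place 3-Coloring in QP. ∎

### A.4 Proof of Corollary 1

Take an instance from Theorem 1(i) with $p=\infty$, and build a graph on $V\times[L]$. Place layer $\ell$ on $V\times\{\ell\}$. Connect the $L$ copies of each element by a path whose edges each weigh more than all layers together.

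A bisection that cuts a path edge is worse than every bisection that cuts none. The latter bisections correspond to the bisections of $V$.

In such a bisection, the cut weight at a vertex of $V\times\{\ell\}$ is at most $\mathsf{Disagree}_\ell$, with equality at the center of the star. So the two objectives agree. The graph has at most $n^2$ vertices, and the claim follows. ∎

### A.5 Proof of Theorem 2

We use the PCP theorem with parallel repetition (Arora et al., 1998; Raz, 1998). For every $r$, a 3-CNF formula of size $N$ reduces in time $N^{O(r)}$ to an instance $\Phi$ with $k,K\le N^{O(r)}$ and $|\Sigma|\le2^{O(r)}$. If the formula is satisfiable, so is $\Phi$. Otherwise every assignment satisfies at most a $2^{-r}$ fraction of the constraints.

For a large constant $c$, set
$$j=\lceil\log N\rceil^c,\quad\alpha=2^j,\quad r=3j+8,\quad d=\lceil\log k\rceil,\quad m=2d .$$
Let $q=2^{O(j)}$ be a power of two that is at least $\max\{|\Sigma|,8\alpha d\}$. Use the construction of Section 4.1 with $b=1$, delete $s$, and set $U=2Z+1=n-\tau$.

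If $\Phi$ is satisfiable, the clustering from Lemma 1(a), without $s$, is feasible and has cost at most $dq$.

Conversely, consider a feasible clustering of cost at most $\alpha q$. It splits no node, and all layers are light. At least $\tau$ elements lie outside the cluster of $t$, so at least $M$ patches are selected. By Lemma 3, at least $M/(4\alpha)$ planes carry a selected patch.

At a fraction $1-4\alpha/q\ge1/2$ or more of the points of its plane, such a patch is popular on both lines through the point. By averaging, there is a point $x$ at which this happens for at least $K/(8\alpha)$ constraints.

For each variable $u$, independently choose a uniformly random popular function $g$ on the $u$-line through $x$, and assign $g[u]$ to $u$. Use an arbitrary symbol if there is no such function or $g[u]\notin\Sigma$. By Lemma 3, each of the constraints above is satisfied with probability at least $1/(4\alpha)^2$. Some assignment therefore satisfies a fraction of at least $1/(128\alpha^3)>2^{-r}$, so the formula is satisfiable.

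The gap is $\alpha/d=2^{\Omega(j)}$, while $\log n=O(jd^2)=O(j^{3+2/c})$. The reduction takes quasi-polynomial time, and for large $c$ the gap exceeds $2^{\log^{1/3-\gamma}n}$. ∎

## B OMITTED CONTENTS IN SECTION 5

### B.1 Proof of Lemma 2

**Children are tasks.** For $a'\in A'$ we have $D_{\nu'}(a,a')\ge\rho_a+1$. The scaling factor in Step 5 is thus at most one, which gives $D_{\nu'_{a'}}\le D_{\nu'}$. For $x\in B'$,
$$D_{\nu'_{a'}}(a',x)\ge D_{\nu'_{a'}}(a',a)-D_{\nu'}(a,x)\ge(\rho_a+1)-\rho_a=1 .$$
So (2) holds. Each level adds at most two elements to the conditioning event, so all measures are defined. Since $\rho_a+1\le Q$, every task has $|\nu|\le Q^2/\delta$.

**All paths are cut.** Assume that the run does not fail. Consider a task and an $A$–$B$ path in $H$ that survives Step 1. We have $h\le0$ on $A$, and $h\ge1$ on $B$ by (2).

Let $x_0$ be the last vertex of the path with $h(x_0)\le0$, and choose $a$ with $h_a(x_0)\le0$. Let $x_1,\dots,x_j$ be the subsequent vertices, up to the first one with $h_a\ge1$. For $i<j$ we have $h_a(x_i)<1$ and $h(x_{i+1})>0$.

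This subpath therefore lies in $H_a$ and joins $B'$ to $A'$ in the child of $a$. By induction from the leaves of the recursion, $F$ meets it.

**Few pairs survive.** Fix a task, a pair $e$ that survives Step 1, and an endpoint $x$ of $e$. Let $N_e$ be the number of sets $H_a$ containing $e$. Put
$$Y_a=QD_{\nu_a}(a,x)-\xi_a,\qquad Y=\min_aY_a,\qquad\omega=1+2/T\le2 .$$
Each $h_a$, and hence $h$, changes by less than $1/T$ across $e$. So $e\in H_a$ implies
$$Y_a-1-1/T<\theta<Y+1/T.$$
This interval has length at most $\omega$, and it is empty unless $Y_a<Y+\omega$. Let $N$ be the number of indices $a$ with $Y_a<Y+\omega$.

Condition on the $(j+1)$-st smallest $Y_a$ and on the identities of the $j$ smaller ones. By memorylessness, each of those $j$ values independently lies within $\omega$ of it with probability at most $1-\exp(-\omega/T)$. Hence
$$\Pr[N>j]\le\big(1-\exp(-\omega/T)\big)^j\le(2/3)^j,\qquad\mathbb E[N]\le\exp(\omega/T).$$
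Since $Q-\Xi-1\ge(1-1/T)Q$, we obtain
$$\mathbb E[N_e]\le\frac{\omega\exp(\omega/T)}{Q-\Xi-1}\le\frac{\exp(6/T)}Q,\qquad\Pr[N_e>\kappa]\le n^{-10}.\tag{4}$$

Thus a pair occurs in $O(Q^{-j})$ tasks of depth $j\le T$ in expectation. The expected total number of tasks and occurrences of pairs is $O(n^2)$. Also, $Q^T\ge n^{10}$ and $\Pr[\xi_a>\Xi]=n^{-10}$. The run therefore fails with probability $O(n^{-7})$.

**All layers are cheap.** If $\Delta=0$, then (1) shows that Step 1 never takes a pair of positive weight. Otherwise, scale the weights so that $\Delta=1$, and fix a layer $\ell$.

Define the *load* of a task as $\sum_{e\in H}w^+_\ell(e)D_\nu(e)$. By (1), it is at most $Q^2/\delta$. Let $S$ be the total load of the children of a task of load $v$. By Step 4 and (4),
$$0\le S\le\Gamma:=\kappa Q^3/\delta,\qquad\mathbb E[S]\le\exp(6/T)\,v .$$
For $0\le\lambda\le1/(T\Gamma)$ we have $\exp(\lambda S)\le1+\lambda S\exp(1/T)$. Consequently,
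$$\mathbb E[\exp(\lambda S)]\le\exp\big(\lambda v\exp(7/T)\big).$$

Let $X_j$ be the total load at depth $j$. Given the tasks at one depth, their random choices are independent. Start with $\lambda_0=\exp(-7)/(T\Gamma)$ and apply the last inequality $j\le T$ times. This gives
$$\mathbb E[\exp(\lambda_0X_j)]\le\exp\big(X_0/(T\Gamma)\big)\le\exp(1).$$

By Markov's inequality and a union bound, with probability $1-O(n^{-5})$ we have $X_j\le10\ln(nL)/\lambda_0$ for all layers and all $j<T$. Step 1 pays at most $TQ$ times the load of its task. Hence
$$w^+_\ell(F)\le TQ\sum_{j<T}X_j=O\big(T^3\kappa Q^4\log(nL)/\delta\big).$$
Both $T$ and $\kappa$ are $O(\log n)$, which proves the lemma. ∎

### B.2 Proof of Theorem 3

**Decomposition.** Let $\mu$ satisfy (SA), and put $r=\eta/4$. We use padded decompositions (Bartal, 1996): any $n$-point pseudometric has an efficiently samplable partition into parts of diameter at most $r$, such that for some $\delta=\Omega(r/\log n)$, each ball of radius $\delta$ lies in one part with probability at least $1/2$.

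Sample such a partition for $D_\mu$, and color its parts red or blue independently and uniformly. Let $B$ be the set of blue elements. Let $A$ be the set of red elements whose $\delta$-ball lies in one part. Then $A$ and $B$ are at distance at least $\delta$. If $D_\mu(x,y)>r$, then $x\in A$ and $y\in B$ with probability at least $1/8$.

Repeat this $O(\log n)$ times, apply Lemma 2 each time, and let $F^*$ be the union of the outputs. Call the components of $(V,E\setminus F^*)$ *pieces*. With probability at least $1/2$, all pieces have diameter at most $r$, and
$$w^+_\ell(F^*)=O\big(Q^6\log(nL)\,\Delta/\eta\big)\quad\text{for all }\ell.\tag{5}$$
Both properties can be checked, so we repeat until they hold.

We try $\Delta=0,1,2,4,\dots$ in order. It suffices to show that every $\Delta\ge\mathrm{OPT}$ produces a solution, and that any solution produced has cost within the bound (5).

**Problem 1.** We run the ellipsoid method on (SA). Whenever the current point $\mu$ satisfies (SA), we compute pieces as above. By subset-sum dynamic programming, we test whether some union of pieces has size within $\eta n$ of $n/2$. If so, we output this union and its complement. The output cuts only pairs of $F^*$.

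Otherwise, choose a representative in each piece, and let $\pi(x)$ be the representative of the piece containing $x$. Given any exact bisection, moving every $x$ to the side of $\pi(x)$ produces a union of pieces. More than $\eta n$ elements must therefore move. Thus every exact bisection satisfies the linear inequality
$$\sum_{x\in V}D_\mu(x,\pi(x))\ge\eta n .$$
At the current point the left side is at most $rn<\eta n$, so we return this inequality as a separating hyperplane.

All inequalities have encoding length polynomial in the size of (SA) and of $\eta$. After polynomially many iterations in these sizes, the method either outputs a solution or certifies that the inequalities are infeasible. The latter is impossible when $\Delta\ge\mathrm{OPT}$, because an optimal bisection satisfies all of them.

**Problem 2.** Add to (SA) the constraints $D_\mu\le1/2$ and
$$\sum_{e\in E}w^-_\ell(e)\big(1-2D_\mu(e)\big)\le\Delta\quad(\ell\in[L]),\qquad\sum_{y\in V}\big(1-2D_\mu(x,y)\big)\le U\quad(x\in V).$$
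If $\Delta\ge\mathrm{OPT}$, coloring the clusters of an optimal solution independently and uniformly gives a feasible $\mu$.

We solve this linear program and output the pieces. Within a piece, $1-2D_\mu\ge1-\eta/2$. So each piece has size at most $U/(1-\eta/2)\le(1+\eta)U$, and the violated '−' labels weigh at most $2\Delta$ on each layer. The violated '+' labels are bounded by (5). ∎
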